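\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\begin{frontmatter}

\title{Overcoming the Curse of Dimensionality for Uniformly Bounded Equilibria of Monotone Mean Field Games with Radial Non-separable Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural networks are used to solve Mean Field Games (MFGs) in hundreds of dimensions. We prove polynomial complexity bounds for second-order MFGs whose Hamiltonian depends locally and non-separably on the density, on the torus or on Gaussian space and for any fixed horizon. We assume Lions' monotonicity condition, a Hamiltonian that is radial in the momentum, a terminal cost independent of the density, and dimension-free bounds on the coefficients, the density and the gradient of the value function. A randomized algorithm then evaluates the density and the value function with $L^2$ error $\varepsilon$ using $\varepsilon^{-C}$ evaluations of the data per point, with $C$ independent of the dimension $d$. If the data can be approximated by networks of polynomial size, then deep networks with $(d/\varepsilon)^C$ parameters approximate the density, the value function and its gradient. Without radial symmetry we obtain the cost $\varepsilon^{-C\log(2d)}$. For the quadratic congestion model on the torus, we derive the required bounds on the solution from bounds on the data, for every congestion exponent in Lions' range $[0,2]$.
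\end{abstract}

\end{frontmatter}

\section{Introduction}
Mean Field Games (MFGs) describe Nash equilibria in large populations of identical agents \cite{LL}. The value function $\phi$ and the density $\rho$ solve a backward Hamilton--Jacobi--Bellman (HJB) equation coupled with a forward Fokker--Planck (FP) equation:
\begin{equation}\label{mfg}
\left\{
\begin{array}{rl}
-\partial_t\phi-\nu\Delta\phi+H(x,\rho,\nabla\phi)=0 &\text{in } E,\\
\partial_t\rho-\nu\Delta\rho-\dv\big(\rho\nabla_pH(x,\rho,\nabla\phi)\big)=0 &\text{in } E,\\
\rho(0,\cdot)=\rho_0,\quad \phi(T,\cdot)=g &\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $\nu>0$, $E=(0,T)\times\Omega$, and $\Omega$ has dimension $d$. The coupling is local, meaning that $H$ depends on the number $\rho(t,x)$. The Hamiltonian is non-separable if it is not of the form $H_0(x,p)-f(x,\rho)$. The basic example is the congestion model
\begin{equation}\label{cong}
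H(x,\rho,p)=\frac{|p|^2}{2(1+\rho)^\alpha}-f(x,\rho).
\end{equation}
The standard structural assumption in the uniqueness theory is Lions' condition (see \cite{AP}),
\begin{equation}\label{lions}
\begin{pmatrix}-\partial_\rho H&\frac12\rho\,\partial_\rho\nabla_pH^{\top}\\[2pt] \frac12\rho\,\partial_\rho\nabla_pH&\rho\,\nabla^2_{pp}H\end{pmatrix}\ge0 .
\end{equation}
It holds for (\ref{cong}) when $0\le\alpha\le2$ and $\partial_\rho f\ge0$.

Assouli and Missaoui \cite{AM} proposed a Deep Galerkin method for non-separable Hamiltonians and reported experiments in up to 300 dimensions. They obtain networks with small residual from the universal approximation theorem, which gives no bound on their size. This leaves open whether such games can be solved, or even represented, at a cost polynomial in the dimension and the inverse accuracy.

There are three obstacles. First, a local coupling needs point values of a high-dimensional density, which a cloud of particles does not supply. Second, the system is forward-backward, so Picard iteration need not converge, and a model like (\ref{cong}) with $\alpha>0$ is not the optimality system of a control problem \cite{AP}. Third, a Monte Carlo estimate of $\nabla\phi$ loses a factor $d$ in variance, and this loss is multiplied at every level of a nested scheme.\\

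\emph{Contributions} We consider (\ref{mfg}) on the torus or on Gaussian space, under (\ref{lions}). We assume that the coefficients and $(\rho,\nabla\phi)$ satisfy bounds independent of $d$, with $\rho$ bounded away from zero.
\begin{itemize}
\item If $H$ is radial in $p$, about a centre that may depend on $(x,\rho)$, we compute $\rho$ and $\phi$ with $L^2$ error $\varepsilon$ from $\varepsilon^{-C}$ evaluations of the data per point. This number does not depend on $d$. For general $H$ the cost is $\varepsilon^{-C\log(2d)}$ (Theorem \ref{thm:alg}).
\item In the radial case, if the data are approximable by networks of polynomial size, then so are $\rho$, $\phi$ and $\nabla\phi$ (Theorem \ref{thm:net}).
\item For uniformly bounded data, we prove the assumed bounds on the solution for (\ref{cong}) on the torus with any $\alpha\in[0,2]$, and for perturbations of the Gaussian benchmark used in \cite{AM} (Theorems \ref{thm:cong} and \ref{thm:gauss}).
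\end{itemize}
No smallness of the horizon or of the coupling is required, and (\ref{lions}) may be degenerate. To our knowledge, these are the first polynomial bounds in $d$ and $1/\varepsilon$ for time-dependent MFGs with local non-separable Hamiltonians.\\

\emph{Contents} Section \ref{sec:method} describes the method and Section \ref{sec:conv} states the main theorems. Section \ref{sec:related} discusses earlier work. Section \ref{sec:app} treats the examples, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{Methodology}\label{sec:method}
Fix $\ell>0$. The state space is one of the following.
\begin{itemize}
\item[(T)] $\Omega=\R^d/\ell\mathbb{Z}^d$, with the uniform probability measure $\mu$.
\item[(G)] $\Omega=\R^d$, with $\mu=\mathcal N(0,\ell^2\mathrm{Id})$. Here $\rho$ is the density relative to $\mu$, and (\ref{mfg}) is read with $\dv w=\sum_i\partial_iw_i-\ell^{-2}x\cdot w$ and $\Delta=\dv\nabla$.
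\end{itemize}
In both cases $\dv=-\nabla^*$ in $L^2(\mu)$, and $\Delta$ has an orthonormal basis of eigenfunctions. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(E,dt\,d\mu)$ and for operator norms.\\

{\bf Integral form.} Put $z=(\rho,p)$ and
$$y=(r,w)=A(x,z):=\big(-H(x,z),\ \rho\nabla_pH(x,z)\big).$$
The matrix in (\ref{lions}) is the symmetric part of the Jacobian $D_zA$. With $S_\sigma=e^{\nu\sigma\Delta}$, define
$$Gr(t)=\int_t^TS_{s-t}\,r(s)\,ds,\quad K=\nabla G,\quad \rho^0(t)=S_t\rho_0,\quad \phi^0(t)=S_{T-t}g .$$
Duhamel's formula for (\ref{mfg}), with $p=\nabla\phi$, reads
\begin{equation}\label{duh}
\phi=\phi^0+Gr,\qquad p=\nabla\phi^0+Kr,\qquad \rho=\rho^0-K^*w .
\end{equation}
Thus $z+JA(z)=z^0$, where $z^0=(\rho^0,\nabla\phi^0)$ and $J(r,w)=(K^*w,-Kr)$. The operator $J$ is skew-adjoint.\\

{\bf Iteration.} Suppose that the solution takes values in $\D=I\times\{|p|\le R\}$, where $I$ is a compact interval, and let $L$ be the constant in the assumptions of Section \ref{sec:conv}. Write $[\cdot]_I$ for the projection onto an interval $I$. We extend $A$ from $\D$ to $\R^{1+d}$ by
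\begin{equation}\label{B}
\begin{gathered}
\chi(s)=[2-s/R]_{[0,1]},\qquad \Pi z=\big([\rho]_I,\chi(|p|)p\big)\in\D,\\
B(z)=(B_1(z),B_2(z))=A(\Pi z)+4L^2(z-\Pi z).
\end{gathered}
\end{equation}
For $\xi=(z,y)$, set $F(\xi)=(B(z)-y,\ z+Jy-z^0)$. The extragradient step is
\begin{equation}\label{eg}
\xi\mapsto\xi-\tau F\big(\xi-\tau F(\xi)\big).
\end{equation}
Given a pair of scalar functions $v=(\rho,r)$, put $z=(\rho,\nabla\phi^0+Kr)$ and apply $m$ steps (\ref{eg}) to $(z,B(z))$. Let $\Psi(v)$ be the pair formed by the $\rho$- and $r$-components of the result.\\

{\bf Random directions.} Let $\gamma$ be the standard Gaussian measure on $\R^d$. We store a vector field $p$ as the scalar function
$$(\iota p)(t,x,\zeta)=p(t,x)\cdot\zeta .$$
The map $\iota$ is an isometry into $L^2(dt\,d\mu\,d\gamma)$, whose norm is also written $\|\cdot\|$. Its adjoint is $\iota^*U=\int U\zeta\,d\gamma$. With $\M U=\int U\,d\gamma$ we have
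$$|p|=\sqrt{\pi/2}\;\M|\iota p| .$$
The advantage is that $\iota\nabla\phi$ is a single directional derivative, which can be approximated from two values of $\phi$ in any dimension.

We call $H$ \emph{radial} if there are functions $b(x,\rho)\in\R^d$ and $h,k$ such that, on $\D$,
\begin{equation}\label{rad}
H=h\big(x,\rho,|p-b|\big),\qquad \rho\nabla_pH=k\big(x,\rho,|p-b|\big)\,(p-b).
\end{equation}
Let $I'=[0,R+\sup|b|]$. For radial $H$, the map $B$ is computed from $\rho$ and $P=\iota p$ without recovering the vector $p$:
\begin{equation}\label{prog}
\begin{aligned}
s&=\sqrt{\pi/2}\,\M|P|,\qquad \bar P=\chi(s)P,\\
Q&=\bar P-b(x,[\rho]_I)\cdot\zeta,\qquad s'=\sqrt{\pi/2}\,\M|Q|,\\
B_1&=-h(x,[\rho]_I,[s']_{I'})+4L^2(\rho-[\rho]_I),\\
\iota B_2&=k(x,[\rho]_I,[s']_{I'})\,Q+4L^2(P-\bar P).
\end{aligned}
\end{equation}
Hence $\Psi$ is a program with finitely many lines $u_1,\dots,u_{j_*}$, where $j_*$ depends only on $m$. Each line is a scalar function of $(t,x)$ or of $(t,x,\zeta)$. The first two lines are the input $v$ and the last two are $\Psi(v)$. Every line after the input is one of:
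\begin{itemize}
\item a \emph{source}, $\rho^0$ or $\iota\nabla\phi^0$;
\item a \emph{pointwise} function of at most four earlier lines;
\item an \emph{integral} line $\mathcal Lu_i$, with $\mathcal L\in\{\M,\ \iota K,\ K^*\iota^*\}$.
\end{itemize}

{\bf Multilevel sampling.} A \emph{sampler} for an operator $\mathcal L$, of accuracy $\delta$ and length $N$, is a random operator
$$\hat{\mathcal L}u=\sum_{i=1}^Nc_i\,\mathbf 1_{I_i}(t)\;u\circ\tau_i\quad\text{such that}\quad \mathbb E\|\hat{\mathcal L}u-\mathcal Lu\|^2\le\delta^2\|u\|^2$$
for every square-integrable Borel function $u$. The $c_i$ are random constants and the $I_i$ are random intervals. The $\tau_i$ are random affine maps that act on time by translation and can be applied in $O(d)$ operations. Lemma \ref{lem:samp} constructs samplers for the three operators above with length independent of $d$. Algorithm \ref{alg} uses them to iterate $\Psi$. It defines random functions, which are evaluated at a given point by recursion.

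\begin{algorithm}[hbt!]
\caption{Multilevel extragradient method}\label{alg}
\begin{algorithmic}
\Require a small constant $\delta$, a number of stages $n_*$.
\State Set $\hat v_0=0$, and $\hat u_j^{-1}=0$ for all $j$.
\For{$n=0,\dots,n_*-1$}
\State $(\hat u_1^n,\hat u_2^n)\leftarrow\hat v_n$
\For{$j=3,\dots,j_*$}
\State Source: let $\hat u_j^n$ approximate it with accuracy $\delta2^{-n}$.
\State Pointwise line: apply the same function to the $\hat u_i^n$.
\State Integral line $\mathcal Lu_i$: draw new independent samplers $\hat{\mathcal L}_l$ of
\State \qquad accuracy $\delta4^{l-n}$, and set $\hat u_j^n\leftarrow\sum_{l=0}^n\hat{\mathcal L}_l(\hat u_i^l-\hat u_i^{l-1})$.
\EndFor
\State $\hat v_{n+1}\leftarrow(\hat u^n_{j_*-1},\hat u^n_{j_*})$
\EndFor
\State \Return $(\hat\rho,\hat r)=\hat v_{n_*}$, and $\hat\phi,\hat p$ obtained by sampling (\ref{duh}).
\end{algorithmic}
\end{algorithm}

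\section{Convergence}\label{sec:conv}
Fix $L\ge1$, and let $I\subset[0,L]$ and $0<R\le L$. All data are Borel functions. We use the following assumptions.
\begin{itemize}
\item {\bf(H1):} $|g|\le L$, and (\ref{mfg}) has a distributional solution $(\rho^*,\phi^*)$, continuous on $[0,T]\times\Omega$, such that $z^*=(\rho^*,\nabla\phi^*)$ lies a.e.\ in $\D$, at distance at least $1/L$ from its boundary.
\item {\bf(H2):} For every $x$, the map $A(x,\cdot)$ is $C^1$ on $\D$. On $\Omega\times\D$ we have $|A|\le L$, the operator norm of $D_zA$ is at most $L$, and (\ref{lions}) holds.
\item {\bf(H3):} $H$ is radial. The functions $b,h,k$ in (\ref{rad}) are bounded by $L$ and are $L$-Lipschitz in $(\rho,s)\in I\times I'$.
\item {\bf(H4):} For every $\eta\in(0,1)$, each of $\rho_0,g,b,h,k$ is approximated with error $\eta$ by a network with at most $L(d/\eta)^L$ parameters. The error is maximized over $(\rho,s)\in I\times I'$ and then measured in $L^2(\mu)$.
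\end{itemize}
Networks are feedforward, of any depth, with the Softplus activation $\operatorname{sp}(s)=\ln(1+e^s)$. In case (T) they are evaluated for $x\in[0,\ell)^d$.

Throughout, $C$ and $c$ denote positive constants that depend only on $\nu,T,L$. In particular, they do not depend on $d$ or $\ell$. We put $y^*=(r^*,w^*)=A(z^*)$ and $v^*=(\rho^*,r^*)$.

\begin{theorem}\label{thm:stab}
Assume {\bf(H1)} and {\bf(H2)}. For every $z\in L^2(E;\R^{1+d})$,
\begin{equation}\label{stab}
\|z-z^*\|\le C\,\|z+JB(z)-z^0\| .
\end{equation}
Moreover, there are $\tau$ and $m$, depending only on $\nu,T,L$, such that
\begin{equation}\label{contr}
\|\Psi(v)-v^*\|\le\tfrac14\|v-v^*\|\qquad\text{for all } v\in L^2(E)^2 .
\end{equation}
\end{theorem}
\ref{app:stab} contains the proof.

In the next theorem an \emph{operation} is an arithmetic operation, a comparison or an elementary function of real numbers, or the drawing of a scalar uniform or Gaussian variable.

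\begin{theorem}\label{thm:alg}
Assume {\bf(H1)} and {\bf(H2)}, and let $0<\varepsilon\le1/2$. There are random functions $\hat\rho,\hat\phi,\hat p$ on $E$ with
$$\mathbb E\Big[\|\hat\rho-\rho^*\|^2+\|\hat\phi-\phi^*\|^2+\|\hat p-\nabla\phi^*\|^2\Big]\le\varepsilon^2,$$
which can be computed at any point at the following cost.
\begin{itemize}
\item[(i)] Under {\bf(H3)}, $\hat\rho$ and $\hat\phi$ need at most $\varepsilon^{-C}$ evaluations of $\rho_0,g,b,h,k$ and $d\,\varepsilon^{-C}$ operations. For $\hat p$, both bounds are multiplied by $d$.
\item[(ii)] Without {\bf(H3)}, all three need at most $\varepsilon^{-C\log(2d)}$ operations and evaluations of $\rho_0,g,A$.
\end{itemize}
\end{theorem}
This is proved in \ref{app:alg}.

\begin{theorem}\label{thm:net}
Assume {\bf(H1)}--{\bf(H4)}, and let $0<\varepsilon\le1/2$. There are networks $N_\rho,N_\phi,N_p$ in the variables $(t,x)$, with at most $(d/\varepsilon)^C$ parameters, such that
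$$\|N_\rho-\rho^*\|+\|N_\phi-\phi^*\|+\|N_p-\nabla\phi^*\|\le\varepsilon .$$
\end{theorem}
This is proved in \ref{app:net}.

\begin{remark}
The exponent $C$ produced by the proofs is very large, so these are complexity results and not practical error bounds. Theorem \ref{thm:net} uses deep networks and does not bound the magnitude of their weights. It makes no claim about a single hidden layer or about the training procedure of \cite{AM}.
\end{remark}

\section{Related Works}\label{sec:related}
{\bf Deep learning for MFGs:} The Deep Galerkin method \cite{SS} was applied to MFGs in \cite{CL,AM}. Lagrangian and adversarial methods were developed in \cite{Ru,APAC}. Global convergence of Deep Galerkin training for a class of nonlinear PDEs, in the limit of infinite width, is proved in \cite{SSC}. These works do not give bounds polynomial in both $d$ and $1/\varepsilon$.\\

{\bf Multilevel Picard methods:} The telescoping sum in Algorithm \ref{alg} goes back to Heinrich and Giles \cite{He,Gi}, and its recursive use to \cite{EHJK}. The closest scheme is that of Beck, Jentzen, Kleinberg and Kruse \cite{BJKK} for discounted Bellman equations, where the contraction comes from the discount factor. Converting one realization of such a scheme into a network is the method of \cite{HJKN}. Forward McKean--Vlasov equations are treated in \cite{HKN}.

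For a single gradient-dependent equation, \cite{HJK,NN} obtain polynomial bounds when the Lipschitz constants in the coordinates of $p$ have a bounded sum. This excludes $|p|$ and $|p|^2$. The recent preprint \cite{PT} also announces polynomial tractability for gradient-dependent semilinear heat equations. We have not compared its method with ours, and we claim no priority for a single equation. Differences along Gaussian directions are familiar from derivative-free optimization \cite{NS}.\\

{\bf Monotone methods:} The step (\ref{eg}) is due to Korpelevich \cite{Ko}, and its linear convergence under an error bound to Tseng \cite{Ts}. The passage to the pair $(z,y)$ is a known device for Hammerstein equations \cite{CZ}. Recent iterative methods for MFGs include \cite{BEVZ,YYZ}, and policy iteration for non-separable Hamiltonians is studied in \cite{LST}. Residual-based error bounds for finite element approximations of MFGs appear in \cite{OSW,SW}. Our proof of (\ref{stab}) starts from the Lasry--Lions argument \cite{LL}. What the algorithm needs is that the estimate holds on all of $L^2$, with a constant independent of $d$.

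\section{Applications}\label{sec:app}
Assumption {\bf(H1)} concerns the solution. For two families of games we now deduce it from bounds on the data. Fix $M\ge1$ and suppose that
\begin{equation}\label{data}
|g|\le M,\qquad|\nabla g|\le M,\qquad M^{-1}\le\rho_0\le M .
\end{equation}

\subsection{Congestion}
\begin{theorem}\label{thm:cong}
In case {\rm(T)}, let $H$ be given by (\ref{cong}) with $0\le\alpha\le2$. Let $f,g,\rho_0$ be smooth and satisfy (\ref{data}), $|f|\le M$ and $0\le\partial_\rho f\le M$. Then (\ref{mfg}) has a classical solution, and {\bf(H1)}--{\bf(H3)} hold with $L$ depending only on $\nu,T,M$.
\end{theorem}
See \ref{app:cong} for the proof. Theorem \ref{thm:alg}(i) therefore applies to this model with no assumption on the solution. So does Theorem \ref{thm:net} if $f,g,\rho_0$ are approximable as in {\bf(H4)}, since the remaining coefficients are smooth functions of at most two variables.

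\begin{remark}
The bound $M$ cannot be allowed to grow polynomially with $d$. Take $\ell=\nu=T=1$, $\alpha=0$, $f=0$ and $\rho_0=1$, so that $\phi=-2\ln S_{1-t}e^{-g/2}$. Split the torus into $2^d$ equal cubes. Let $g=-C_0d\,\beta$, where $\beta$ is a product of one-dimensional bumps with values in $[0,1]$, supported inside one cube and equal to $1$ on a cube of side $1/4$. Then $M=O(d^{3/2})$.

For $t\le1/2$ the heat kernel is at least $c_0^d$ for an absolute constant $c_0>0$. Hence $\phi\le-2$ there if $C_0$ is large, whereas $g=0$ gives $\phi=0$. With at most $2^{d-1}$ evaluations of $g$, a randomly chosen cube is missed with probability at least $1/2$. So no algorithm with this many evaluations per point has error below $1/2$ on all these instances.
\end{remark}

\subsection{The Gaussian Benchmark}
\begin{theorem}\label{thm:gauss}
In case {\rm(T)} or {\rm(G)}, let $H=\frac12|p|^2-f(\rho)-V(x)$, with $f\in C^1(0,\infty)$ nondecreasing. Let $V,g,\rho_0$ be Lipschitz and satisfy (\ref{data}) and $|V|\le M$. Then {\bf(H1)}--{\bf(H3)} hold with $L$ depending only on $\nu,T,M,f$.
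\end{theorem}
See \ref{app:gauss} for the proof. The benchmark of \cite{APAC,AM} has the Hamiltonian $\frac12|p|^2-\frac\beta2|x|^2-\kappa\ln\rho$, with $\beta>0$, $\kappa\ge0$ and the ordinary Laplacian. On $\R^d$ it has an explicit solution: $\bar\rho$ is the density of $\mathcal N(0,\ell^2\mathrm{Id})$, where $\nu^2\ell^{-4}+\kappa\ell^{-2}=\beta$, and $\bar\phi=\nu|x|^2/(2\ell^2)-\text{const}\cdot t$.

Add $V$ to the running cost and $g$ to the terminal cost, and multiply the initial density by $\rho_0$. Then $(\rho/\bar\rho,\phi-\bar\phi)$ solves (\ref{mfg}) in case (G), with $f=\kappa\ln\rho$. Theorem \ref{thm:gauss} thus covers perturbations of the benchmark of any fixed size.

\subsection{Traffic Flow}
For a unit vector $e$, the MFG-LWR Hamiltonian $\frac12|p|^2-(1-\rho)\,e\cdot p$ considered in \cite{AM} is radial, with $b=(1-\rho)e$. It violates (\ref{lions}), so our theorems do not cover it. After a running cost $f(\rho)$ is added, (\ref{lions}) becomes $f'(\rho)\ge e\cdot p+\rho/4$. Our theorems apply when this holds on $\D$, but {\bf(H1)} then remains an assumption.

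\section{Conclusion}\label{sec:concl}
\begin{itemize}
\item Under Lions' condition and dimension-free bounds, MFGs with radial non-separable Hamiltonians can be solved in $L^2$ at polynomial cost on any fixed horizon.
\item Their solutions are approximable by deep networks of polynomial size whenever their data are.
\item For quadratic congestion on the torus with $0\le\alpha\le2$, bounds on the data are enough.
\end{itemize}
We do not know whether the factor $\log(2d)$ in Theorem \ref{thm:alg}(ii) is necessary. Terminal costs that depend on the density, and the case $\nu=0$, are not covered.

\appendix
\section{Proof of Theorem \ref{thm:stab}}\label{app:stab}
By {\bf(H1)} and {\bf(H2)}, $z^*$ and $y^*$ are bounded, $g$ is $L$-Lipschitz, and $\phi^*$ grows at most linearly. We may therefore test (\ref{mfg}) against the eigenfunctions of $\Delta$, using a cutoff in case (G). This gives (\ref{duh}). In particular $z^*+JB(z^*)=z^0$ and $|\phi^*|\le L(1+T)$.

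In the eigenbasis one sees that $\|\nabla S_\sigma\|\le(2\nu\sigma)^{-1/2}$. Young's convolution inequality then gives $\|K\|\le C$ and, for $\lambda>0$,
\begin{equation}\label{weight}
\|e^{\lambda t}Kr\|\le\sqrt{\tfrac{\pi}{2\nu\lambda}}\,\|e^{\lambda t}r\|,\qquad
\|e^{-\lambda t}K^*w\|\le\sqrt{\tfrac{\pi}{2\nu\lambda}}\,\|e^{-\lambda t}w\| .
\end{equation}

\emph{Step 1: pointwise estimates.} The map $\Pi$ is $2$-Lipschitz and fixes $\D$, so $B$ is $C$-Lipschitz. Fix a point $(t,x)$ at which {\bf(H1)} holds, and any $z\in\R^{1+d}$. We claim that
\begin{equation}\label{point}
\begin{gathered}
q:=(B(z)-B(z^*))\cdot(z-z^*)\ge0,\\
|B_1(z)-B_1(z^*)|\le C\sqrt q+2L|p-p^*| .
\end{gathered}
\end{equation}
Let $n=(n_1,n_2)=z-\Pi z$. By {\bf(H1)},
$$n_1(\rho-\rho^*)\ge|n_1|\max(1/L,|n_1|).$$
If $n_2\ne0$, then $|p|>R$, and $n_2$ is a positive multiple of $p$ with $|n_2|\le|p|$. Since $|p^*|\le R-1/L$,
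$$n_2\cdot(p-p^*)\ge|n_2|\,(|p|-|p^*|)\ge\frac{|n_2|\,|p|}{LR}\ge|n_2|\max\Big(\frac1L,\frac{|n_2|}{L^2}\Big).$$
Together these give $4L^2\,n\cdot(z-z^*)\ge2L|n|+2|n|^2$. As $|A|\le L$, it follows that
$$q\ge q_0+2|n|^2,\qquad q_0:=(A(\Pi z)-A(z^*))\cdot(\Pi z-z^*).$$

Put $a=(a_1,a_2)=\Pi z-z^*$. Since $\D$ is convex, $A(\Pi z)-A(z^*)=(D_++D_-)a$, where $D_+$ and $D_-$ are the symmetric and antisymmetric parts of an average of $D_zA$. By {\bf(H2)}, $0\le D_+\le L$. Hence $q_0=a\cdot D_+a\ge0$ and $|D_+a|^2\le Lq_0$. The matrix $D_-$ has zero diagonal, so the first component of $D_-a$ is bounded by $L|a_2|\le2L|p-p^*|$. This proves (\ref{point}).

\emph{Step 2: stability.} Let $z\in L^2$ and $\mathcal R=z+JB(z)-z^0$. Put $\tilde z=(\tilde\rho,\tilde p)=z-z^*$ and $\tilde y=(\tilde r,\tilde w)=B(z)-B(z^*)$. Then $\mathcal R=\tilde z+J\tilde y$, and since $J$ is skew-adjoint,
$$\|\sqrt q\|^2=\langle\tilde y,\tilde z\rangle=\langle\tilde y,\mathcal R\rangle\le C\|\tilde z\|\,\|\mathcal R\| .$$
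We have $\tilde p=\mathcal R_2+K\tilde r$ and $|\tilde r|\le C\sqrt q+2L|\tilde p|$. Apply (\ref{weight}) with $\lambda=\lambda(\nu,L)$ large enough to absorb the last term. This gives $\|\tilde p\|\le C(\|\mathcal R\|+\|\sqrt q\|)$.

In the same way, $\tilde\rho=\mathcal R_1-K^*\tilde w$ and $|\tilde w|\le C(|\tilde\rho|+|\tilde p|)$ give $\|\tilde\rho\|\le C(\|\mathcal R\|+\|\tilde p\|)$. Thus $\|\tilde z\|\le C\|\mathcal R\|+C(\|\tilde z\|\,\|\mathcal R\|)^{1/2}$, which implies (\ref{stab}).

\emph{Step 3: contraction.} The map $F=(F_1,F_2)$ vanishes at $\xi^*=(z^*,y^*)$ and is $C_F$-Lipschitz, with $C_F=C_F(\nu,T,L)$. By (\ref{point}),
$$\langle F(\xi),\xi-\xi^*\rangle=\langle B(z)-B(z^*),z-z^*\rangle\ge0 .$$
Also $z+JB(z)-z^0=F_2+JF_1$ and $y-y^*=B(z)-B(z^*)-F_1$. So (\ref{stab}) gives $\|\xi-\xi^*\|\le C\|F(\xi)\|$.

Take $\tau=1/(2C_F)$, $\bar\xi=\xi-\tau F(\xi)$ and $\xi^+=\xi-\tau F(\bar\xi)$. Then
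\begin{align*}
\|\xi^+-\xi^*\|^2&=\|\xi-\xi^*\|^2-2\tau\langle F(\bar\xi),\bar\xi-\xi^*\rangle\\
&\qquad+\tau^2\|F(\bar\xi)-F(\xi)\|^2-\tau^2\|F(\xi)\|^2\\
&\le\|\xi-\xi^*\|^2-\tfrac34\tau^2\|F(\xi)\|^2\le(1-c)\|\xi-\xi^*\|^2 .
\end{align*}
The starting point in the definition of $\Psi(v)$ is within $C\|v-v^*\|$ of $\xi^*$. Hence (\ref{contr}) holds for a large $m=m(\nu,T,L)$. \qed

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}
Write $\tn{u}=(\mathbb E\|u\|^2)^{1/2}$. Define a flow $\Phi_\theta(x,\zeta)=(x_\theta,\zeta_\theta)$ by
$$\Phi_\theta(x,\zeta)=\begin{cases}(x+\theta\zeta,\ \zeta)&\text{in case (T)},\\[2pt]
\big(x\cos\frac\theta\ell+\ell\zeta\sin\frac\theta\ell,\ \ \zeta\cos\frac\theta\ell-\frac x\ell\sin\frac\theta\ell\big)&\text{in case (G)}.\end{cases}$$
It preserves $\mu\otimes\gamma$. Let $X_\sigma(x,\zeta)=x_\theta$, with $\theta=\sqrt{2\nu\sigma}$ in case (T) and $\theta=\ell\arccos e^{-\nu\sigma/\ell^2}$ in case (G). Then $S_\sigma u(x)=\mathbb E\,u(X_\sigma(x,Z))$ for $Z\sim\gamma$.

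Set $D_\theta u(x,\zeta)=(u(x_\theta)-u(x))/\theta$. Then $\|D_\theta\|\le2/\theta$ and $D_\theta^*U=\M(U\circ\Phi_{-\theta}-U)/\theta$.

\begin{lemma}\label{lem:fd}
For $u$ in the domain of $\Delta$,
$$\|D_\theta u-\iota\nabla u\|_{L^2(\mu\otimes\gamma)}\le\theta\,\|\Delta u\|_{L^2(\mu)} .$$
Consequently $\|D_\theta G-\iota K\|\le\theta/\nu$.
\end{lemma}
\begin{proof}
By density we may take $u$ to be a finite sum of eigenfunctions. Let $Y$ denote differentiation along the flow. Then
$$Yu=\iota\nabla u,\qquad Y^2u=\big(\zeta\cdot D^2u\,\zeta-\operatorname{tr}D^2u\big)+\Delta u .$$
Hence $\int|Y^2u|^2d\gamma=2|D^2u|_{HS}^2+|\Delta u|^2$, where $|\cdot|_{HS}$ is the Hilbert--Schmidt norm. Integration by parts shows that $\int(|\Delta u|^2-|D^2u|^2_{HS})\,d\mu$ equals $0$ in case (T) and $\ell^{-2}\int|\nabla u|^2d\mu$ in case (G). So $\|Y^2u\|\le\sqrt3\,\|\Delta u\|$.

Since the flow preserves the measure, Taylor's formula gives $\|D_\theta u-Yu\|\le\frac\theta2\|Y^2u\|$. This proves the first claim. On the eigenspace $-\Delta=\lambda$, the operator $\Delta G$ is a convolution in time with a kernel of $L^1$ norm at most $1/\nu$. Thus $\|\Delta G\|\le1/\nu$, and the second claim follows.
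\end{proof}

\begin{lemma}\label{lem:samp}
Let $0<\delta,\eta<1$.
\begin{itemize}
\item[(a)] Each of $\M$, $G$, $\iota K$ and $K^*\iota^*$ has a sampler of accuracy $\delta$ and length at most $C\delta^{-4}$.
\item[(b)] The operator $\iota^*$ has a sampler, with coefficients in $\R^d$, of accuracy $\delta$ and length at most $Cd\,\delta^{-4}$.
\item[(c)] Each of $\rho^0$, $\phi^0$ and $\iota\nabla\phi^0$ is approximated within $\eta$ in $\tn{\cdot}$ by a sum of at most $C\eta^{-8}$ terms $c_i\mathbf 1_{I_i}(t)\,u\circ\tau_i$, with $u\in\{\rho_0,g\}$ and $\tau_i$ affine. This remains true if $\rho_0$ and $g$ are replaced by functions within $c\eta^3$ of them in $L^2(\mu)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $Z\sim\gamma$, and let $\sigma$ be independent of $Z$ and uniform on $(0,T)$. The function $U(t,x,Z)$ is an unbiased estimator of $\M U$, with $\tn{\cdot}$ equal to $\|U\|$. The functions
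$$T\,\mathbf 1_{\{0<t\pm\sigma<T\}}\;u\big(t\pm\sigma,X_\sigma(x,Z)\big)$$
are unbiased estimators of $Gu$ and $G^*u$ respectively, with $\tn{\cdot}\le T\|u\|$. Averaging $C\delta^{-2}$ independent copies gives samplers for $\M$ and $G$.

To estimate $D_\theta Gu$, apply $D_\theta$ to the estimator of $Gu$. To estimate $G^*D_\theta^*U$, apply independent estimators of $\M$ and then $G^*$ to $(U\circ\Phi_{-\theta}-U)/\theta$. Both estimators are unbiased, have two terms, and have $\tn{\cdot}$ at most $2T/\theta$ times the norm of the input.

By Lemma \ref{lem:fd} and duality, $D_\theta G$ and $G^*D_\theta^*$ are within $\theta/\nu$ of $\iota K$ and $K^*\iota^*$. An average of $N$ copies therefore has squared accuracy at most
$$\frac{\theta^2}{\nu^2}+\frac{4T^2}{\theta^2N}.$$
Take $\theta=\nu\delta/2$ and $N=\lceil32T^2\nu^{-2}\delta^{-4}\rceil$.

(b) Average $N$ copies of $Z\,\mathbf 1_{\{|Z|\le a\}}U(t,x,Z)$. The variance is at most $a^2\|U\|^2/N$. For any unit vector $e$,
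$$\mathbb E\,(e\cdot Z)^2\mathbf 1_{\{|Z|>a\}}\le a^{-2}\,\mathbb E\,(e\cdot Z)^2|Z|^2=(d+2)/a^2 .$$
By the Cauchy--Schwarz inequality, the squared bias is at most $(d+2)\|U\|^2/a^2$. Take $a^2=2(d+2)/\delta^2$ and $N=\lceil2a^2/\delta^2\rceil$.

(c) Round the time $\sigma$ in $S_\sigma$ up to the next multiple $\bar\sigma$ of $\eta^2$. For all $\lambda\ge0$ we have $\int_0^\infty|e^{-\lambda\sigma}-e^{-\lambda\bar\sigma}|^2d\sigma\le\eta^2$. Since $\rho_0$, $g$ and $\nabla g$ are bounded by $L$, the rounding changes each of the three functions by at most $L\eta$.

Next replace $\iota\nabla$ by $D_\theta$ with $\theta=\eta^2$. Since $\|\Delta S_{\bar\sigma}g\|_{L^2(\mu)}\le(2\nu\bar\sigma)^{-1/2}L\le C/\eta$, Lemma \ref{lem:fd} bounds the change by $C\eta$.

Finally, estimate each $S_{\bar\sigma}$ from $N=\lceil\eta^{-6}\rceil$ draws of $Z$. The error is at most $C/(\theta\sqrt N)\le C\eta$. An error $\eta^3$ in the data contributes at most $C\eta^3/\theta=C\eta$. There are at most $C\eta^{-2}$ time intervals. Rescaling $\eta$ completes the proof.
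\end{proof}

Assume {\bf(H3)} until the last paragraph of this appendix. Let $u_j(v)$ be the exact value of line $j$ on the input $v$. For use in \ref{app:net} we allow inexact data. The functions $b,h,k$ may be replaced by approximations of error $\eta\ge0$ in the sense of {\bf(H4)}, with the approximation of $k$ clipped to $[-L,L]$.

\begin{lemma}\label{lem:pw}
Let $j$ be a pointwise line and let $v\in L^2(E)^2$. Evaluate the line on arbitrary $L^2$ functions $\hat u_i$ of the same variables as the $u_i(v)$. The result satisfies
$$\|\hat u_j-u_j(v)\|\le C\Big(\eta+\sum_i\|\hat u_i-u_i(v)\|\Big),$$
where the sum runs over the arguments of the line.
\end{lemma}
\begin{proof}
This is immediate for linear combinations, absolute values, projections and $h$. For $b\cdot\zeta$ it holds because $\iota$ is an isometry. It remains to treat the two products in (\ref{prog}).

The exact values satisfy $\int P^2d\gamma=s^2$ and $\int Q^2d\gamma\le4L^2$. The scalar factors, exact or not, are independent of $\zeta$. Therefore
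\begin{align*}
\|\hat k\hat Q-kQ\|&\le L\|\hat Q-Q\|+2L\|\hat k-k\|,\\
\|\chi(\hat s)\hat P-\chi(s)P\|&\le\|\hat P-P\|+\|s\,(\chi(\hat s)-\chi(s))\| ,
\end{align*}
where $k$ and $\hat k$ denote the exact and computed factors. The term $\|\hat k-k\|$ is bounded as for $h$.

Finally, $s|\chi(\hat s)-\chi(s)|\le2|\hat s-s|$ for all $s\ge0$ and $\hat s\in\R$. If $s\le2R$, this holds because $\chi$ is $1/R$-Lipschitz. If $s>2R>\hat s$, then $s\chi(\hat s)\le(s-2R)+2(2R-\hat s)\le2(s-\hat s)$. In the remaining case the left side vanishes.
\end{proof}

\emph{Error.} By Lemma \ref{lem:pw} and the boundedness of the integral operators, there are $\Gamma,\beta\ge1$, depending only on $\nu,T,L$, such that for all $j$ and $v$,
$$\|u_j(v)-u_j(v^*)\|\le\Gamma\|v-v^*\|,\qquad\|u_j(v^*)\|\le\beta,\qquad\|v^*\|\le\beta .$$
Run Algorithm \ref{alg}, allowing a data error $c(\delta2^{-n})^3$ at stage $n$. Let $e_j^n=\tn{\hat u_j^n-u_j(\hat v_n)}$. For a constant $C_1\ge1$ chosen below and $\delta=C_1^{-j_*}/8$, we claim that
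\begin{equation}\label{ind}
\tn{\hat v_n-v^*}\le\beta2^{-n},\qquad e_j^n\le C_1^{\,j}\,\delta\beta2^{-n}.
\end{equation}
We use induction in the order in which the lines are computed. The first bound holds for $n=0$, and $e_1^n=e_2^n=0$.

For every line already computed, (\ref{ind}) gives $\tn{\hat u_i^l-u_i(v^*)}\le2\Gamma\beta2^{-l}$. Hence $\tn{\hat u_i^l-\hat u_i^{l-1}}\le6\Gamma\beta2^{-l}$, also for $l=0$. The samplers of an integral line are independent of all earlier lines. Conditioning on those lines, we get
$$\tn{\hat u_j^n-\mathcal L\hat u_i^n}\le\sum_{l=0}^n\delta4^{l-n}\cdot6\Gamma\beta2^{-l}\le12\,\Gamma\delta\beta2^{-n}.$$
Together with Lemmas \ref{lem:samp}(c) and \ref{lem:pw}, this shows that every type of line satisfies
$$e_j^n\le C_2\Big(\max_{i<j}e_i^n+\delta\beta2^{-n}\Big),$$
where $C_2=C_2(\nu,T,L)\ge1$ does not depend on $\delta$. The second bound in (\ref{ind}) follows with $C_1=2C_2$. At the end of stage $n$, (\ref{contr}) gives
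$$\tn{\hat v_{n+1}-v^*}\le\tfrac14\beta2^{-n}+2\cdot\tfrac18\beta2^{-n}=\beta2^{-n-1}.$$
This closes the induction.

\emph{Cost.} Let $W_j^n$ be the number of nodes in the recursion tree that evaluates $\hat u_j^n$ at one point. Every term of a source counts as a node, and terms are counted even when their indicator vanishes. Each node needs $O(d)$ operations, including random draws, and $O(1)$ evaluations of the data.

By Lemma \ref{lem:samp}, there is a constant $N_0\ge1$ such that the sampler $\hat{\mathcal L}_l$ at stage $n$ has length at most $N_0256^{n-l}$, and each source at stage $n$ has at most $N_0256^n$ terms. Put $\Lambda=512\,(8N_0)^{j_*}$. Then, by induction,
\begin{equation}\label{cost}
W_j^n\le(8N_0)^j\Lambda^n .
\end{equation}
Indeed, this is clear for sources and pointwise lines. For an integral line,
$$W_j^n\le1+2N_0(8N_0)^{j-1}\sum_{l=0}^n256^{n-l}\Lambda^l\le1+4N_0(8N_0)^{j-1}\Lambda^n .$$
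The input lines of stage $n+1$ cost at most $(8N_0)^{j_*}\Lambda^n\le\Lambda^{n+1}$.

\emph{Proof of (i).} Let $n_*$ be the least integer with $\beta2^{-n_*}\le c\varepsilon$, and put $(\hat\rho,\hat r)=\hat v_{n_*}$. Then $\Lambda^{n_*}\le\varepsilon^{-C}$. Using new samplers and sources of accuracy $c\varepsilon$, set
$$\hat\phi=\widehat{\phi^0}+\hat G\hat r,\qquad \hat p=\widehat{\iota^*}\Big(\widehat{\iota\nabla\phi^0}+\widehat{\iota K}\,\hat r\Big).$$
Since $\tn{\hat r}\le C$ and $\iota^*\iota=\mathrm{Id}$, (\ref{duh}) gives the required accuracy when $c$ is small. This last step multiplies the cost by at most $\varepsilon^{-C}$ for $\hat\phi$, and by at most $d\,\varepsilon^{-C}$ for $\hat p$.

\emph{Proof of (ii).} Replace (\ref{prog}) by the vector-valued integral line $p=\iota^*P$, followed by the pointwise lines $B_1(x,\rho,p)$ and $B_2(x,\rho,p)\cdot\zeta$. The conclusion of Lemma \ref{lem:pw} holds with $\eta=0$, because $B$ is $C$-Lipschitz. Since $\|\iota^*\|=1$, the proof of (\ref{ind}) is unchanged. By Lemma \ref{lem:samp}(b), (\ref{cost}) holds with $N_0=Cd$. Hence $\Lambda\le(2d)^C$ and $\Lambda^{n_*}\le\varepsilon^{-C\log(2d)}$. The outputs are formed as in (i). \qed

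\section{Proof of Theorem \ref{thm:net}}\label{app:net}
Run the construction of Theorem \ref{thm:alg}(i) with accuracy $\varepsilon/4$, using the networks from {\bf(H4)} as data. As shown in \ref{app:alg}, a data error $c\varepsilon^3$ is enough. These networks therefore have at most $(d/\varepsilon)^C$ parameters. Fix a realization whose total squared error is at most its expectation. Clip every output coordinate to $[-L(1+T),L(1+T)]$, which does not increase the error. The three errors then have sum less than $\varepsilon/2$.

Unroll the recursion trees, which have at most $d\,\varepsilon^{-C}$ nodes. At each node the arguments $(t',x',\zeta')$ are affine functions of $(t,x)$. In case (T), $\zeta'$ is constant and $x'=x+a$, where we may take $a\in[0,\ell)^d$. The representative of $x'$ in $[0,\ell)^d$ has coordinates $x_i+a_i-\ell\,\mathbf 1_{\{x_i\ge\ell-a_i\}}$.

Absolute values and projections onto intervals are combinations of positive parts, and products are combinations of squares. So the outputs are computed by a circuit of size at most $(d/\varepsilon)^C$. It consists of affine maps, Softplus units, positive parts, squares, and step functions of a single input coordinate.

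As $\lambda\to\infty$,
\begin{gather*}
\lambda^{-1}\operatorname{sp}(\lambda s)\to s_+,\qquad
4\lambda^2\big(\operatorname{sp}(s/\lambda)+\operatorname{sp}(-s/\lambda)-2\ln2\big)\to s^2,\\
\operatorname{sp}(\lambda s+1)-\operatorname{sp}(\lambda s)\to\mathbf 1_{\{s>0\}}\quad(s\ne0).
\end{gather*}
The first two limits are locally uniform. Substituting these expressions gives Softplus circuits whose size does not depend on $\lambda$. They converge to the outputs outside finitely many hyperplanes.

The final clipping $(s+a)_+-(s-a)_+-a$, with $a=L(1+T)$, still takes values in $[-a,a]$ after the substitution. By dominated convergence, the total error is at most $\varepsilon$ for large $\lambda$. Finally, the identity $s=\operatorname{sp}(s)-\operatorname{sp}(-s)$ carries values from one layer to the next. Each circuit is therefore a layered network, with a polynomial increase in size. \qed

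\section{Proof of Theorem \ref{thm:cong}}\label{app:cong}
Write $a(\rho)=(1+\rho)^{-\alpha}$ and $k(\rho)=\rho\,a(\rho)$.

\emph{Step 1: the gradient.} We use doubling of variables, as in \cite{IL}. Let $\phi$ be a classical periodic function with $\phi(T)=g$ and
\begin{equation}\label{hjineq}
-M\le\partial_t\phi+\nu\Delta\phi\le\tfrac12|\nabla\phi|^2+M .
\end{equation}
By the maximum principle, $|\phi|\le M_1:=M(1+T)$. Let
$$\omega(s)=2\nu\ln\big(1+Me^{M_1/\nu}s/\nu\big),$$
and define $s_0$ by $\omega(s_0)=2M_1$. On $[0,s_0]$ we have $\omega'\ge2M$ and $2\nu\omega''=-(\omega')^2$.

Suppose that $\phi(t,x)-\phi(t,x')-\omega(|x-x'|)$ has a positive maximum over $t\in[0,T]$ and $x,x'\in\R^d$ with $|x-x'|\le s_0$. At the maximum, $t<T$ and $0<|x-x'|<s_0$. Hence $\partial_t\phi(t,x)\le\partial_t\phi(t,x')$, and both gradients equal $\omega'e$, where $e=(x-x')/|x-x'|$.

Move $x$ and $x'$ together in the directions orthogonal to $e$, and in opposite senses along $e$. This gives $\Delta\phi(t,x)-\Delta\phi(t,x')\le4\omega''$. By (\ref{hjineq}),
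$$-\tfrac12(\omega')^2-2M\le4\nu\omega''=-2(\omega')^2,$$
which contradicts $\omega'\ge2M\ge2$. Therefore
$$|\nabla\phi|\le\omega'(0)=2Me^{M_1/\nu}=:M_2 .$$

\emph{Step 2: existence.} Constants in this step may depend on $d$. Given a H\"older function $\bar\rho\ge0$, solve the HJB equation with $\bar\rho$ in place of $\rho$ and $\min(|p|,M_2+1)^2$ in place of $|p|^2$. The nonlinearity is Lipschitz in $p$, so there is a unique classical solution. By Step 1 the truncation is inactive.

Next solve the linear FP equation with drift $-a(\bar\rho)\nabla\phi$, which is bounded by $M_2$. Its solution $\rho$ is nonnegative and bounded in a H\"older space, with exponent and bound independent of $\bar\rho$ \cite[Ch.~III]{LSU}. Schauder's theorem, in a H\"older space of smaller exponent, gives a fixed point $\rho=\bar\rho$.

The flux $k(\rho)\nabla\phi$ is H\"older continuous, hence so is $\nabla\rho$. Schauder estimates \cite[Ch.~IV]{LSU} then show that $\rho$ is classical. It is positive by the maximum principle.

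\emph{Step 3: the density.} Put
$$\Theta(\rho)=\int_1^\rho\frac{2\nu}{k(s)}\,ds,\qquad\psi=\phi+\Theta(\rho).$$
For $\alpha=0$ this is the forward Hopf--Cole variable. A related device for stationary congestion problems appears in \cite{GM}. The two equations give
\begin{align*}
(\partial_t-\nu\Delta)\phi&=\tfrac12a|\nabla\phi|^2-f-2\nu\Delta\phi,\\
(\partial_t-\nu\Delta)\Theta(\rho)&=2\nu\Delta\phi+k'\Big(\nabla\Theta(\rho)\cdot\nabla\phi+\tfrac12|\nabla\Theta(\rho)|^2\Big).
\end{align*}
The terms $2\nu\Delta\phi$ cancel in the sum. Since $a-k'=-\rho a'$,
\begin{equation}\label{psi}
\partial_t\psi-\nu\Delta\psi-\tfrac12k'|\nabla\psi|^2=-\tfrac12\rho a'|\nabla\phi|^2-f .
\end{equation}
As $|\rho a'|\le2$, the right side is bounded by $M_2^2+M$. Also $|\psi(0)|\le M_1+2\nu(1+M)^2\ln M$. The maximum principle therefore bounds $\psi$, and hence $\Theta(\rho)$, in terms of $\nu,T,M$ only. Since $|\Theta(\rho)|\ge2\nu|\ln\rho|$, we obtain $M_3^{-1}\le\rho\le M_3$ with $M_3=M_3(\nu,T,M)$.

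\emph{Step 4: the assumptions.} Take $I=[1/(2M_3),M_3+1]$, $R=M_2+1$, $b=0$, $h=\frac12a(\rho)s^2-f$, and $k$ as above. All bounds in {\bf(H1)}--{\bf(H3)} hold with a constant $L(\nu,T,M)$. The matrix in (\ref{lions}) is
$$\begin{pmatrix}\frac12|a'||p|^2+\partial_\rho f&\frac12\rho a'p^\top\\[2pt] \frac12\rho a'p&\rho a\,\mathrm{Id}\end{pmatrix}.$$
It is positive semidefinite because $\rho|a'|/a=\alpha\rho/(1+\rho)\le2$. \qed

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}
We use the Hopf--Cole variables, as in \cite{Gu,CLLP}. Put
$$c_0=2\nu\ln M+2MT,\qquad c_1=M+T\Big(M+\max_\pm|f(e^{\pm c_0/2\nu})|\Big),$$
and $c_2=c_0+2c_1$. The function $\tilde f(s)=f\big(\exp([s]_{[-c_2,c_2]}/2\nu)\big)$ is bounded, Lipschitz and nondecreasing.

\emph{Step 1: a truncated problem.} Given a measurable function $q$ with $|q|\le\sup|\tilde f|+M$, let $u,v$ be the bounded mild solutions of
\begin{align*}
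-\partial_tu-\nu\Delta u&=-qu/2\nu,& u(T)&=e^{-g/2\nu},\\
\partial_tv-\nu\Delta v&=-qv/2\nu,& v(0)&=\rho_0/u(0).
\end{align*}
They are bounded above and away from zero, uniformly in $q$. The operator $S_\sigma$ does not increase Lipschitz constants, and
\begin{equation}\label{sup}
\sup|\nabla S_\sigma\varphi|\le(2\nu\sigma)^{-1/2}\sup|\varphi| .
\end{equation}
By Duhamel's formula, $u$ and $v$ are Lipschitz in $x$ and locally H\"older in $t$, uniformly in $q$. The same formula shows that their suprema and infima over $x$ are continuous in $t$.

The map $q\mapsto\tilde f(2\nu\ln(uv))+V$ is thus continuous and compact in $L^2(E)$, and it has a fixed point by Schauder's theorem. The fixed point is locally H\"older, so $u$ and $v$ are classical for $0<t<T$. Set $\phi=-2\nu\ln u$, $\psi=2\nu\ln v$ and $\rho=uv$. Then $\rho$ solves the FP equation, $\psi-\phi=2\nu\ln\rho$, and
\begin{align*}
-\partial_t\phi-\nu\Delta\phi+\tfrac12|\nabla\phi|^2&=\tilde f(\psi-\phi)+V,\\
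\partial_t\psi-\nu\Delta\psi-\tfrac12|\nabla\psi|^2&=-\tilde f(\psi-\phi)-V .
\end{align*}

\emph{Step 2: bounds independent of $d$.} Let $\phi_+(t)=\sup_x\phi$ and $\psi_+(t)=\sup_x\psi$. The functions $\phi,\psi$ and their gradients are bounded, so the comparison principle applies in case (G) as well as in case (T). Compare each equation with supersolutions that are constant in space, starting from an arbitrary time. Since $\tilde f$ is nondecreasing, we obtain, in integrated form,
$$-\phi_+'\le\tilde f(\psi_+-\phi_+)+M,\qquad\psi_+'\le-\tilde f(\psi_+-\phi_+)+M .$$
Adding gives $(\psi_+-\phi_+)'\le2M$. Since $(\psi_+-\phi_+)(0)\le2\nu\ln M$, we have $\psi_+-\phi_+\le c_0$. The first inequality now gives $\phi\le c_1$, and so $\psi\le c_0+c_1$.

The same argument for the infima gives $\phi\ge-c_1$ and $\psi\ge-c_0-c_1$. Hence $2\nu|\ln\rho|\le c_2$. The truncation is therefore inactive, and $(\rho,\phi)$ solves (\ref{mfg}).

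Duhamel's formula for $u$ and (\ref{sup}) bound $|\nabla\phi|$ in terms of $\nu,T,M,f$. Choose $I\subset(0,\infty)$ and $R$ with a fixed margin around these bounds, and take $b=0$, $h=\frac12s^2-f(\rho)-V$ and $k=\rho$. The matrix in (\ref{lions}) is $\operatorname{diag}(f',\rho\,\mathrm{Id})\ge0$. Thus {\bf(H1)}--{\bf(H3)} hold with $L=L(\nu,T,M,f)$. \qed

\end{document}
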